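\documentclass[leqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sp}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Solvability of algebraic $\top$-Riccati equations with an almost definite quadratic coefficient or a diagonalizable pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

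\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for the solvability of two classes of real $\top$-Riccati equations $DX+X^\top A-X^\top BX+C=0$, in terms of the associated $\top$-palindromic pencil. When $B+B^\top$ is definite, a real solution exists if and only if an inertia condition holds on the unit circle; the pencil may be singular or have eigenvalues of modulus one. Under a controllability assumption, the criterion extends to every $B$ that is almost definite, meaning that $v^\top Bv=0$ implies $Bv=0$ for real $v$. When $B$ is arbitrary and the pencil is regular and diagonalizable, a complex solution exists if and only if certain rank inequalities of Hall type hold. For rational data these can be tested in polynomial time. In contrast, it is NP-hard to decide real solvability when the eigenvalues are simple, and complex solvability when Jordan blocks of size two are allowed.
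\end{abstract}

\section{Introduction}

This paper concerns the existence of $n\times n$ solutions $X$ to the nonsymmetric algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
\mathcal R(X):=DX+X^\top A-X^\top BX+C=0,\qquad A,B,C,D\in\R^{n\times n}.
\end{equation}

In \cite{ikr} the solutions are related to the neutral subspaces of a matrix of size $2n$, and in \cite{ikr2} sufficient conditions are given for such subspaces to exist. Solvability is studied in \cite{vor} under nonsingularity assumptions on the coefficients, in \cite{bp} under sign assumptions on their entries, and in \cite{borobia} for $A=D=0$ and symmetric $C$.

Following \cite{bimp,imp}, set
\[
\M=\begin{bmatrix}C&D\\A&-B\end{bmatrix},\qquad \varphi(z)=\M+z\M^\top,
\]
and let $\beta(z)=\begin{bmatrix}A+zD^\top&-B-zB^\top\end{bmatrix}$ be the last block row of $\varphi(z)$. Every solution satisfies
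\begin{equation}\label{eq:alpha}
\varphi(z)\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}-X^\top\\I\end{bmatrix}\alpha(z),\qquad \alpha(z)=\beta(z)\begin{bmatrix}I\\X\end{bmatrix}.
\end{equation}

The closest earlier work is that of Iannazzo, Meini and Poloni \cite{imp}. They take a regular pencil $\varphi(z)$ and an $n$-dimensional deflating subspace associated with a reciprocal-free set $\Sp$, and ask when it is the graph of a solution. A necessary condition \cite[Theorem~7]{imp} is
\begin{equation}\label{eq:rank}
\rank\beta(z)=n\quad\text{for all }z\notin\Sp .
\end{equation}
A sufficient condition, for a real subspace, is that $B+B^\top$ be definite \cite[Theorem~6]{imp}.\footnote{The hypothesis in \cite{imp} amounts to $v^\top Bv\ne0$ for all nonzero $v\in\C^n$. This cannot hold when $n\ge2$, so we read the theorem, as its proof allows, with real vectors and real subspaces.} There is a gap between the two conditions. Moreover, a real subspace of this kind exists only if $\varphi(z)$ has no eigenvalues on the unit circle.

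Our main result, Theorem~\ref{thm:main}, does not need this spectral assumption. If $B+B^\top$ is definite, then \eqref{eq:tnare} has a real solution if and only if
\begin{equation}\label{eq:inertia}
e^{\iu t}\M+e^{-\iu t}\M^\top\ \text{ has at most $n$ positive eigenvalues for every }t\in\R .
\end{equation}
Nothing is required of $A$, $C$ and $D$, and $\varphi(z)$ may be singular. The same criterion holds when $B$ is only almost definite, if there are no uncontrollable modes, or if $\varphi(z)$ is regular and these modes form a reciprocal-free set. For almost definite $B$ we also show that \eqref{eq:rank} is sufficient for real subspaces, and that no other $B$ has this property for all $A,C,D$.

The model for Theorem~\ref{thm:main} is the theory of the symmetric Riccati equation under controllability or sign-controllability \cite{lr,scherer}. For symmetric $B$ and $C$, equation \eqref{eq:tnare} is a generalized Riccati equation of the type studied for descriptor systems in \cite{ktk}. Here neither matrix needs to be symmetric. Our main tool is a real counterpart of a theorem of Li and Sze \cite{lisze} on complex sesquilinear forms.

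For arbitrary $B$, condition \eqref{eq:rank} is no longer enough. When $\varphi(z)$ is regular and diagonalizable, we prove that a complex solution exists if and only if certain sums of eigenspaces keep at least half of their dimension under projection onto the first $n$ coordinates (Theorem~\ref{thm:hall}). For rational data this gives a polynomial-time test. Unless $\mathrm P=\mathrm{NP}$, no such test exists for real solutions, or for defective pencils (Theorem~\ref{thm:hard}).

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:cri} shows how the eigenvalues on the unit circle limit the dimension of real neutral subspaces. Sections~\ref{sec:ex} and~\ref{sec:diag} contain the two solvability criteria, Section~\ref{sec:comp} treats complexity, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\T$ for the unit circle and $\Ch=\C\cup\{\infty\}$, with $1/0=\infty$ and $1/\infty=0$. The value of a pencil at $\infty$ is its leading coefficient, and conditions such as \eqref{eq:rank} include $z=\infty$. A set $\Lambda\subset\Ch$ is \emph{reciprocal-free} if $\lambda\in\Lambda$ implies $1/\lambda\notin\Lambda$, and \emph{reciprocal-closed} if it implies $1/\lambda\in\Lambda$.

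Subspaces are complex, and are called \emph{real} if they have a real basis. We set $\mathcal V^\perp=\{x: x^\top v=0\text{ for all }v\in\mathcal V\}$. A subspace is \emph{neutral} for a square matrix $M$ if $x^\top My=0$ for all $x,y$ in it. Let $\pi:\C^{2n}\to\C^n$ be the projection onto the first $n$ coordinates, and let $\E=\ker\pi$. An $n$-dimensional subspace $\U$ is a \emph{graph} if $\U\cap\E=0$, that is, if it is the range of some $\begin{bsmallmatrix}I\\X\end{bsmallmatrix}$. Since
\[
\begin{bmatrix}I&X^\top\end{bmatrix}\M\begin{bmatrix}I\\X\end{bmatrix}=\mathcal R(X),
\]
the (real) solutions of \eqref{eq:tnare} correspond to the (real) graphs that are neutral for $\M$ \cite{ikr}. Since $\varphi(z)^\top$ is a nonzero multiple of $\varphi(1/z)$,
\begin{equation}\label{eq:pbh}
\rank\beta(z)<n\iff \varphi(1/z)e=0\ \text{ for some nonzero }e\in\E .
\end{equation}

Suppose that $\varphi(z)$ is regular, i.e., $\det\varphi(z)\not\equiv0$. A subspace $\U$ is \emph{deflating} if $\dim(\M\U+\M^\top\U)=\dim\U$. We denote by $\G_\lambda$ the root subspace of an eigenvalue $\lambda$, and by $\G_\Lambda$ the sum of the $\G_\lambda$ with $\lambda\in\Lambda$. Recall that $\dim\G_\lambda=\dim\G_{1/\lambda}$. The pencil is \emph{non-critical} if it has no eigenvalues on $\T$, and \emph{diagonalizable} if all its eigenvalues, including $\infty$, are semisimple. The \emph{spectrum} of a solution is that of $\alpha(z)$, and the solution is \emph{stabilizing} if its spectrum lies in the open unit disk.

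The following facts are standard (see \cite{m4,bimp}). We include the proof because its notation is used in Section~\ref{sec:comp}.

\begin{lemma}\label{lem:basic}
Let $\varphi(z)$ be regular and let $\Lambda$ be reciprocal-closed.
\begin{enumerate}
\item If $x\in\G_\lambda$, $y\in\G_\mu$ and $\mu\ne1/\lambda$, then $x^\top\M y=0$.
\item If the columns of $V$ are a basis of $\G_\Lambda$, then $V^\top\varphi(z)V$ is regular.
\item Every $n$-dimensional neutral subspace $\U$ is deflating, and $\dim(\U\cap\G_\Lambda)=\frac12\dim\G_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real $z_0\ne\pm1$ such that $F=\varphi(z_0)$ is invertible, and set $T=F^{-\top}F$. The pairs $F,F^\top$ and $\M,\M^\top$ have the same linear span. Hence the deflating subspaces are the invariant subspaces of $T$, and $\G_\lambda$ is the root subspace of $T$ for $\tau(\lambda)=(z_0-\lambda)/(1-z_0\lambda)$. Note that $\tau(1/\lambda)=1/\tau(\lambda)$.

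From $T^\top FT=F$ and its transpose we get $T^\top\M T=\M$. Let $P$ and $Q$ be bases of $\G_\lambda$ and $\G_\mu$, with $TP=PJ_1$ and $TQ=QJ_2$. Then $Y=P^\top\M Q$ satisfies $J_1^\top YJ_2=Y$, which forces $Y=0$ unless $\tau(\lambda)\tau(\mu)=1$. This proves item~1. In particular, $F$ is congruent to the direct sum of its restrictions to $\G_\Lambda$ and $\G_{\Ch\setminus\Lambda}$. Both are therefore invertible, which gives item~2.

Finally, $\M\U+\M^\top\U\subset\U^\perp$, so $\U$ is deflating. It is thus the direct sum of its intersections with $\G_\Lambda$ and $\G_{\Ch\setminus\Lambda}$. A neutral subspace of an invertible matrix has at most half the full dimension, and here both bounds must be attained.
\end{proof}

Several of our examples come from the next construction.

\begin{lemma}\label{lem:model}
Let $W\in\R^{n\times n}$ have spectral radius less than one, let $R\in\R^{2n\times2n}$ be invertible, and let
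\[
\M=R^\top\begin{bmatrix}0&I\\W&0\end{bmatrix}R,\qquad \Pi=\begin{bmatrix}I&0\end{bmatrix}R^{-1}.
\]
Then $\varphi(z)$ is non-critical. Its eigenvalues are those of $-W$, associated with $R^{-1}(\C^n\oplus0)$, and their reciprocals. Equation \eqref{eq:tnare} has a (real) solution if and only if $W$ has a (real) invariant subspace $\N$ such that $\Pi$ is injective on $\N\oplus\N^\perp$.
\end{lemma}

\begin{proof}
The spectral claims follow from
\[
R^{-\top}\varphi(z)R^{-1}=\begin{bmatrix}0&I+zW^\top\\W+zI&0\end{bmatrix}.
\]
An $n$-dimensional neutral subspace is deflating, so it has the form $R^{-1}(\N\oplus\N')$. Such a subspace is neutral exactly when $\N'\subset\N^\perp$ and $W\N\subset(\N')^\perp$. By dimension, this means that $\N'=\N^\perp$ and $W\N\subset\N$. It is a graph exactly when $\Pi$ is injective on $\N\oplus\N^\perp$.
\end{proof}

Every real $n\times 2n$ matrix of rank $n$ occurs as $\Pi$ for a suitable $R$.

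\section{Critical eigenvalues and real neutral subspaces}\label{sec:cri}

In this section $M$ is any real $N\times N$ matrix. Let $\nu_+(H)$ and $\nu_-(H)$ be the numbers of positive and negative eigenvalues of a Hermitian matrix $H$, and set
\[
H_M(t)=e^{\iu t}M+e^{-\iu t}M^\top,\qquad \kappa(M)=\max_{t\in\R}\nu_+(H_M(t)).
\]
Let $\omega(M)$ be the largest dimension of a real neutral subspace for $M$. We shall prove that $\omega(M)=N-\kappa(M)$. Li and Sze \cite[Theorem~3.1]{lisze} obtained this formula for complex subspaces on which $x^*My$ vanishes. Those subspaces need not be real, so their theorem does not produce solutions of \eqref{eq:tnare}.

``For almost all $t$'' means ``for all but finitely many $t$ modulo $2\pi$''. The maximum defining $\kappa(M)$ is attained on an open set, so such exceptions do not affect it. We use the following saddle-point formula: if $L$ has $m$ rows and rank $m$, and the matrix below is Hermitian, then
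\begin{equation}\label{eq:saddle}
\nu_\pm\left(\begin{bmatrix}0&0&L^*\\0&H'&\star\\L&\star&\star\end{bmatrix}\right)=m+\nu_\pm(H').
\end{equation}
Indeed, a congruence reduces $L$ to $\begin{bmatrix}0&I_m\end{bmatrix}$, and the identity block then eliminates the blocks marked $\star$.

Call a nonzero real neutral subspace $\Z$ \emph{reducing} if $(M+zM^\top)\Z=M\Z+M^\top\Z$ for some $z\in\C$, and hence for all but finitely many $z$.

\begin{lemma}\label{lem:defl}
Let $\Z$ be reducing, with $j=\dim\Z$ and $m=\dim(M\Z+M^\top\Z)$. There is a real matrix $M'$ of size $N-j-m$ such that $\omega(M)\ge j+\omega(M')$ and
\[
\nu_\pm(H_M(t))=m+\nu_\pm(H_{M'}(t))\quad\text{for almost all }t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal W=M\Z+M^\top\Z$. In a real basis adapted to $\Z\subset\mathcal W^\perp\subset\C^N$, the form $x^\top My$ has the matrix
\[
\begin{bmatrix}0&0&\star\\0&M'&\star\\\star&\star&\star\end{bmatrix},
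\]
with diagonal blocks of sizes $j$, $N-j-m$ and $m$. This gives the inequality. In the same basis $H_M(t)$ has the shape \eqref{eq:saddle}, with $H'=H_{M'}(t)$. The rank of $L$ is $\dim H_M(t)\Z$, which equals $m$ for almost all $t$.
\end{proof}

The next lemma is essentially the classical fact that, over $\R$, signatures detect metabolic Seifert forms \cite{milnor,levine}. We give a direct proof, which allows the eigenvalues $0$ and $\pm1$.

\begin{lemma}\label{lem:zero}
If $\nu_+(H_M(t))=\nu_-(H_M(t))=N/2$ for almost all $t$, then $M$ has a real neutral subspace of dimension $N/2$.
\end{lemma}

\begin{proof}
The pencil $M+zM^\top$ is regular, so $m=j$ for every reducing subspace. By Lemma~\ref{lem:defl} and induction, it is enough to find one reducing subspace when $N>0$.

The pencil has a finite eigenvalue $\lambda$; let $\mathcal K=\ker(M+\lambda M^\top)$. For $x\in\mathcal K$,
\begin{equation}\label{eq:eigv}
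(1+\lambda)\,x^\top Mx=0,\qquad x^*Mx=-\lambda\,\overline{x^*Mx}.
\end{equation}
If $x\ne0$, then $\spn\{x,\bar x\}$ is real and deflating. It is reducing as soon as $x^\top Mx=x^*Mx=0$. When $|\lambda|\ne1$, both equalities follow from \eqref{eq:eigv}.

Suppose that $\lambda=e^{-2\iu t_0}$ with $t_0$ real. Then $\mathcal K=\ker H_M(t_0)$ and
\[
H_M(t_0+s)=H_M(t_0)\cos s+H_1\sin s,\qquad H_1=H_M(t_0+\pi/2).
\]
Split this matrix along $\mathcal K$ and its Hermitian orthogonal complement. For small $s$, the block on the complement is invertible and has constant inertia. Its Schur complement is $sH_1|_{\mathcal K}+O(s^2)$, where $H_1|_{\mathcal K}$ is the restriction of the Hermitian form. If that restriction were definite, $\nu_+$ would take different values on the two sides of $t_0$.

Hence some nonzero $x\in\mathcal K$ satisfies $x^*H_1x=0$. Together with $x^*H_M(t_0)x=0$, this gives $x^*Mx=0$. If $\lambda\ne-1$, then $x^\top Mx=0$ by \eqref{eq:eigv}. If $\lambda=-1$, then $\mathcal K$ and $H_1=\pm(M+M^\top)$ are real. We can then choose $x$ real, and again $x^\top Mx=0$.
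\end{proof}

To treat a nonzero signature, we cancel it with matrices of the following kind.

\begin{lemma}\label{lem:real}
Let $p$ be a real odd polynomial of degree $2k+1$. There is a real matrix $M_p$ of size $2k+1$, with a real neutral subspace of dimension $k$, such that $H_{M_p}(t)$ is invertible with signature $\sign p(\cos t)$ whenever $p(\cos t)\ne0$.
\end{lemma}

\begin{proof}
Write $p(\cos t)=2\sum_{j=0}^kg_j\cos((2j+1)t)$. Let $K$ be the matrix of size $k+1$ with first row $(g_0,\dots,g_k)$ and zeros elsewhere, and set
\[
M_p=\begin{bmatrix}0_k&F\\G^\top&K\end{bmatrix},\qquad F=\begin{bmatrix}I_k&0\end{bmatrix},\qquad G=-\begin{bmatrix}0&I_k\end{bmatrix},
\]
where $F$ and $G$ are $k\times(k+1)$. The upper right block of $H_{M_p}(t)$ is $e^{\iu t}F+e^{-\iu t}G$. It has rank $k$, and its kernel is spanned by $w=(1,e^{2\iu t},\dots,e^{2\iu kt})^\top$. Take $w$ as the first vector of a basis for the last $k+1$ coordinates. Then \eqref{eq:saddle} applies, with $m=k$ and $H'=w^*H_K(t)w=p(\cos t)$.
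\end{proof}

\begin{theorem}\label{thm:neutral}
For every $M\in\R^{N\times N}$ we have $\omega(M)=N-\kappa(M)$.
\end{theorem}

\begin{proof}
The Hermitian form $H_M(t)$ vanishes on every real neutral subspace, so $\omega(M)\le N-\kappa(M)$. We prove the reverse inequality.

\emph{Regular pencils.} Let $\sigma(t)$ be the signature of $H_M(t)$, and let $d=2\kappa(M)-N$. The step function $\sigma$ satisfies $\sigma(-t)=\sigma(t)$ and $\sigma(t+\pi)=-\sigma(t)$. Hence $|\sigma(t)|\le d$ and $\sigma(t)\equiv d\pmod 2$ for almost all $t$.

For $\ell=1,\dots,d$ and $t\in(0,\pi/2)$, set $s_\ell(t)=1$ if $2\ell\le d+\sigma(t)$, and $s_\ell(t)=-1$ otherwise. Then $\sigma=s_1+\dots+s_d$ at almost all points of this interval. Let $t_1,t_2,\dots$ be the finitely many points where $s_\ell$ changes sign. For a suitable choice of sign, the odd polynomial $p_\ell(x)=\pm x\prod_j(x^2-\cos^2t_j)$ satisfies $s_\ell(t)=\sign p_\ell(\cos t)$ at almost all points of the interval. By the two symmetries of $\sigma$,
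\[
\sigma(t)=\sum_{\ell=1}^d\sign p_\ell(\cos t)\quad\text{for almost all }t\in\R .
\]

Let $\widetilde M=M_{-p_1}\oplus\dots\oplus M_{-p_d}$. Its size is $2k+d$ for some $k$, and it has a real neutral subspace $\mathcal V$ of dimension $k$. By Lemma~\ref{lem:zero}, the matrix $M\oplus\widetilde M$ has a real neutral subspace $\mathcal L$ of dimension $(N+2k+d)/2$.

We now remove $\widetilde M$ by an argument of Witt cancellation type (compare \cite{levine2}). Define
\[
\mathcal L_1=\{(x,y)\in\mathcal L:y\in\mathcal V\},\qquad \mathcal L_0=\{y\in\mathcal V:(0,y)\in\mathcal L\},
\]
and let $r=\dim\mathcal L_0$. The projection $\U$ of $\mathcal L_1$ onto its first component is real and neutral for $M$, and $\dim\U=\dim\mathcal L_1-r$. Choose $z_0$ such that $\Phi=\widetilde M+z_0\widetilde M^\top$ is invertible. The subspace $(\Phi\mathcal L_0)^\perp$ has dimension $2k+d-r$. It contains $\mathcal V$ and the second component of every vector in $\mathcal L$. Therefore $\mathcal L_1$ has codimension at most $k+d-r$ in $\mathcal L$, and
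\[
\dim\U\ge\frac{N+2k+d}{2}-(k+d-r)-r=\frac{N-d}2=N-\kappa(M).
\]

\emph{Singular pencils.} We use induction on $N$. Take a nonzero real vector polynomial $\sum_jx_jz^j$ annihilated by $M+zM^\top$, with $x_j=0$ for $j<0$. Then $Mx_j=-M^\top x_{j-1}$ for all $j$, so
\[
x_i^\top Mx_j=-x_{j-1}^\top Mx_i=x_{i-1}^\top Mx_{j-1}=\dots=0 .
\]
Thus the span $\Z$ of the $x_j$ is neutral. It is reducing, because $M^\top\Z\subset M\Z$. With $j$, $m$ and $M'$ as in Lemma~\ref{lem:defl}, we have $\kappa(M)=m+\kappa(M')$, and
\[
\omega(M)\ge j+(N-j-m)-\kappa(M')=N-\kappa(M).\qedhere
\]
\end{proof}

\section{Existence of real solutions}\label{sec:ex}

Borrowing a term from \cite{dm}, we call $B$ \emph{almost definite} if $v\in\R^n$ and $v^\top Bv=0$ imply $Bv=0$. Equivalently, $B+B^\top$ is semidefinite and has the same kernel as $B$. To see this, note that the real zeros of an indefinite quadratic form span $\R^n$, while those of a semidefinite form make up its kernel. It follows that
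\begin{equation}\label{eq:ker}
\ker B=\ker B^\top\quad\text{if $B$ is almost definite.}
\end{equation}
The class contains all $B$ with $B+B^\top$ definite and all symmetric semidefinite $B$. The set of \emph{uncontrollable modes} is
\[
\Sigma=\bigl\{z\in\Ch:\ \rank\begin{bmatrix}A+zD^\top&B\end{bmatrix}<n\bigr\},
\]
where the matrix is read as $\begin{bmatrix}D^\top&B\end{bmatrix}$ at $z=\infty$. This set is closed under conjugation, and it is empty if $B$ is invertible. For almost definite $B$, \eqref{eq:ker} gives
\begin{equation}\label{eq:sigma}
\rank\beta(z)<n\quad\text{for all }z\in\Sigma .
\end{equation}

The next lemma adapts a classical argument for symmetric Riccati equations \cite{lr}. It does not require $\varphi(z)$ to be regular.

\begin{lemma}\label{lem:graph}
Let $B$ be almost definite, and let $\U$ be a real $n$-dimensional neutral subspace for $\M$ that is not a graph. Then there are $\lambda\in\Ch$ and a nonzero $e\in\U$ such that $\varphi(\lambda)e=0$ and $1/\lambda\in\Sigma$.
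\end{lemma}

\begin{proof}
The subspace $\N=\U\cap\E$ is real and has dimension $k\ge1$. A real vector $e=\begin{bsmallmatrix}0\\v\end{bsmallmatrix}$ in $\N$ satisfies $v^\top Bv=0$, hence $Bv=B^\top v=0$. By linearity, the latter equalities hold on all of $\N$. So, for $e\in\N$, the vectors
\[
\M e=\begin{bmatrix}Dv\\0\end{bmatrix},\qquad \M^\top e=\begin{bmatrix}A^\top v\\0\end{bmatrix}
\]
lie in $\E^\perp$. They lie in $\U^\perp$ too, since $\U$ is neutral.

Now $\E^\perp\cap\U^\perp=(\E+\U)^\perp$ has dimension $k$. Thus $\varphi(z)$ restricts on $\N$ to a $k\times k$ pencil, which fails to be invertible at some $\lambda\in\Ch$. A nonzero vector $e=\begin{bsmallmatrix}0\\v\end{bsmallmatrix}$ in its kernel satisfies $v^\top(D^\top+\lambda A)=0$ and $v^\top B=0$. This means that $1/\lambda\in\Sigma$.
\end{proof}

When $\varphi(z)$ is regular, call a set $\Sp$ of eigenvalues \emph{admissible} if it is disjoint from $\T$, is closed under conjugation, and contains exactly one element of each pair $\lambda,1/\lambda$ of eigenvalues off $\T$. The eigenvalues in the open unit disk form one such set.

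\begin{theorem}[Existence of a real solution]\label{thm:main}
Let $B$ be almost definite.
\begin{enumerate}
\item Suppose that $\Sigma$ is empty, as it is when $B+B^\top$ is definite. Then \eqref{eq:tnare} has a real solution if and only if \eqref{eq:inertia} holds.
\item The same equivalence holds if $\varphi(z)$ is regular and $\Sigma$ is reciprocal-free.
\item Suppose that $\varphi(z)$ is regular and $\Sigma\cap\T=\emptyset$, and let $\Sp$ be admissible. Then \eqref{eq:tnare} has a real solution with spectrum in $\Sp\cup\T$ if and only if \eqref{eq:inertia} holds and $\Sigma\subset\Sp$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:neutral}, condition \eqref{eq:inertia} holds if and only if $\M$ has a real neutral subspace $\U_0$ of dimension $n$. So it is necessary in all three items. If $\Sigma$ is empty, then $\U_0$ is a graph by Lemma~\ref{lem:graph}. This proves item~1.

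We turn to item~3. By \eqref{eq:alpha} and \eqref{eq:sigma}, the spectrum of every solution contains $\Sigma$. Hence $\Sigma\subset\Sp$ is necessary. Conversely, assume this inclusion and \eqref{eq:inertia}, and set
\[
\U=\G_\Sp\oplus(\U_0\cap\G_\T).
\]
This subspace is real. By Lemma~\ref{lem:basic}, it is neutral and has dimension
\[
\tfrac12(2n-\dim\G_\T)+\tfrac12\dim\G_\T=n .
\]
Its associated eigenvalues lie in $\Sp\cup\T$. If $\U$ were not a graph, Lemma~\ref{lem:graph} would give $\lambda\in\Sp\cup\T$ with $1/\lambda\in\Sigma\subset\Sp$. This is impossible for an admissible set. So $\U$ is the graph of the required solution.

In item~2, the set $\Sigma$ consists of eigenvalues, by \eqref{eq:sigma}. It is reciprocal-free and closed under conjugation, so it is disjoint from $\T$ and can be extended to an admissible set. Item~3 then applies.
\end{proof}

Condition \eqref{eq:inertia} is a finite test. The rank of $H_\M(t)$ drops below its generic value at no more than $n$ points of $(0,\pi/2)$, and the inertia is constant between them. By symmetry, it suffices to check $\nu_\pm(H_\M(t))\le n$ at one point of each of the resulting intervals.

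The condition is automatic in two cases. If $\varphi(z)$ is non-critical, then $H_\M(t)$ has constant signature, which must be zero since $H_\M(t+\pi)=-H_\M(t)$. If $B$ and $C$ are symmetric positive semidefinite, then one of the diagonal blocks $2C\cos t$ and $-2B\cos t$ of $H_\M(t)$ is negative semidefinite. In particular, for symmetric $B\succ0$ and $C\succeq0$, a real solution exists for \emph{all} $A$ and $D$. Case~1 of \cite[Theorem~3]{imp} leads to this conclusion only when $C\succ0$ and $D-A^\top$ is invertible.

Neither assumption in item~2 can be omitted. In both of the following examples $B$ is almost definite and \eqref{eq:inertia} holds, but there is no solution.
\begin{itemize}
\item Let $n=1$, $A=C=1$, $D=-1$ and $B=0$. The pencil is regular, $\Sigma=\{1\}$, and $\E$ is neutral. However, $\mathcal R(X)=1$ for all $X$.
\item Let $n=2$, $A=\diag(0,1)$, $B=\diag(1,0)$, $C=e_2e_1^\top$ and $D=0$. The pencil is singular, $\Sigma=\{\infty\}$, and the first and last coordinate vectors of $\C^4$ span a neutral subspace. The first column of \eqref{eq:tnare} reads $x_{11}^2=0$, $x_{11}x_{12}=1$.
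\end{itemize}

We can now close the gap between the two conditions of \cite{imp}.

\begin{corollary}\label{cor:iff}
Let $B$ be almost definite and $\varphi(z)$ regular. Let $\U$ be a real $n$-dimensional deflating subspace associated with a reciprocal-free set $\Sp$. Then $\U$ is the graph of a solution of \eqref{eq:tnare} if and only if \eqref{eq:rank} holds.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:alpha}. Conversely, \eqref{eq:rank} and \eqref{eq:sigma} give $\Sigma\subset\Sp$. The subspace $\U$ is neutral by Lemma~\ref{lem:basic}. If it were not a graph, Lemma~\ref{lem:graph} would give $\lambda\in\Sp$ with $1/\lambda\in\Sp$.
\end{proof}

The corollary fails for every other matrix $B$.

\begin{theorem}\label{thm:sharp}
If $B\in\R^{n\times n}$ is not almost definite, then there are real $A,C,D$ such that $\varphi(z)$ is regular with spectrum $\{0,\infty\}$, condition \eqref{eq:rank} holds for $\Sp=\{0\}$, and \eqref{eq:tnare} has no stabilizing solution.
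\end{theorem}

\begin{proof}
The substitution $X\mapsto SX$, with $S$ real and invertible, replaces $B$ by $S^\top BS$ and preserves the properties in the statement. We may therefore assume that $e_1^\top Be_1=0$ and $Be_1\ne0$. Write
\[
-B=\begin{bmatrix}0&b^\top\\w&B_2\end{bmatrix},\qquad w\ne0,
\]
and set
\[
W=\begin{bmatrix}0&0\\w&0\end{bmatrix},\qquad
P=\begin{bmatrix}1&0\\b&B_2^\top\end{bmatrix},\qquad
Q=\begin{bmatrix}0&0\\0&I_{n-1}\end{bmatrix}.
\]
Then $W^2=0$ and $P^\top Q+Q^\top WP=-B$. The matrix $\begin{bsmallmatrix}P\\Q\end{bsmallmatrix}$ has rank $n$, so it forms the last $n$ columns of a real invertible matrix $R$. Define $\M$ as in Lemma~\ref{lem:model}. Its last diagonal block is $-B$, and its other blocks define $A,C,D$.

The spectrum of $\varphi(z)$ is $\{0,\infty\}$, and $\G_0=R^{-1}(\C^n\oplus0)$. Since $\ker Q=\spn\{e_1\}$, the intersection $\G_0\cap\E$ is spanned by $e=\begin{bsmallmatrix}0\\e_1\end{bsmallmatrix}$. Thus $\G_0$ is not a graph, and there is no stabilizing solution. On the other hand, $\M e=R^\top\begin{bsmallmatrix}0\\WPe_1\end{bsmallmatrix}\ne0$, so $\E$ contains no eigenvector for the eigenvalue $0$. By \eqref{eq:pbh}, $\beta(z)$ has rank $n$ for all $z\ne0$.
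\end{proof}

\section{Diagonalizable pencils}\label{sec:diag}

From now on $B$ is arbitrary. We use Rado's theorem \cite{rado}: given $n$ finite sets of vectors, one can choose linearly independent representatives, one from each set, if and only if any $k$ of the sets together span a space of dimension at least $k$, for every $k$. Its use to express structural rank conditions is well established in systems theory \cite{murota}.

A real function $h$ on the subsets of a finite set is \emph{submodular} if
\[
h(I\cup J)+h(I\cap J)\le h(I)+h(J)\quad\text{for all }I,J .
\]
For example, the dimension of the sum of a subfamily of given subspaces is a submodular function of the subfamily. The inequality shows that a union of minimizers of $h$ is a minimizer. Hence $h$ has a largest minimizer, and this set is invariant under every permutation that leaves $h$ unchanged.

\begin{theorem}[Existence of a solution for arbitrary $B$]\label{thm:hall}
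Let $\varphi(z)$ be regular and diagonalizable. Equation \eqref{eq:tnare} has a complex solution if and only if
\begin{equation}\label{eq:hall}
\dim\pi(\G_\Lambda)\ge\tfrac12\dim\G_\Lambda\quad\text{for every reciprocal-closed set }\Lambda .
\end{equation}
If, in addition, all eigenvalues lie in $\R\cup\{\infty\}$, then a real solution exists if and only if \eqref{eq:hall} holds and $\M+\M^\top$ has signature zero.
\end{theorem}

\begin{proof}
If $\U$ is the graph of a solution, then $\pi$ is injective on $\U\cap\G_\Lambda$. So \eqref{eq:hall} follows from item~3 of Lemma~\ref{lem:basic}. We prove the remaining claims in two steps, with $\F=\C$ for the first statement and $\F=\R$ for the second.

\emph{Choice of bases.} Split the spectrum into the sets $\Lambda_i=\{\lambda_i,1/\lambda_i\}$, with $\lambda_i$ finite. We look for a basis $\begin{bmatrix}P_i&Q_i\end{bmatrix}$ of $\G_{\Lambda_i}$ over $\F$ such that
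\begin{equation}\label{eq:gram}
\begin{bmatrix}P_i&Q_i\end{bmatrix}^\top\M\begin{bmatrix}P_i&Q_i\end{bmatrix}=\begin{bmatrix}0&I_{m_i}\\-\lambda_iI_{m_i}&0\end{bmatrix}.
\end{equation}
If $\lambda_i\ne\pm1$, take bases $P_i$ of $\G_{\lambda_i}$ and $Q_i$ of $\G_{1/\lambda_i}$. The diagonal blocks vanish by Lemma~\ref{lem:basic}. Since $\M P_i=-\lambda_i\M^\top P_i$, the lower left block is $-\lambda_i(P_i^\top\M Q_i)^\top$. Item~2 of Lemma~\ref{lem:basic} then shows that $P_i^\top\M Q_i$ is invertible, and we normalize it to the identity.

On $\G_1$ the form $x^\top\M y$ is skew-symmetric and nondegenerate, so a symplectic basis gives \eqref{eq:gram}. On $\G_{-1}$ it is symmetric and nondegenerate. The dimension of $\G_{-1}$ is even, because all the other $\G_{\Lambda_i}$ have even dimension. Over $\C$, this is enough to obtain \eqref{eq:gram}.

Over $\R$, the required basis of $\G_{-1}$ exists if and only if the form has signature zero there. This signature equals that of $\M+\M^\top$, because the other blocks \eqref{eq:gram} contribute zero. It must vanish if there is a real solution, since $\G_{-1}$ then contains a real neutral subspace of half its dimension. We may thus assume \eqref{eq:gram} for all $i$.

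\emph{Choice of a neutral subspace.} For $g=(g_i)_i$ with $g_i\in GL_{m_i}(\F)$, the basis $\begin{bmatrix}P_ig_i&Q_ig_i^{-\top}\end{bmatrix}$ also satisfies \eqref{eq:gram}. Pair each column of $P_ig_i$ with the column of $Q_ig_i^{-\top}$ in the same position. This gives $n$ pairs $(p_j,q_j)$, whose indices fall into blocks, one block for each $i$. By \eqref{eq:gram} and Lemma~\ref{lem:basic}, any choice of one vector from each pair spans an $n$-dimensional neutral subspace.

For $J\subset\{1,\dots,n\}$, let
\[
r_g(J)=\dim\spn\{\pi p_j,\pi q_j:j\in J\},\qquad r(J)=\max_g r_g(J).
\]
The vectors depend rationally on $g$. So, for each $J$, the maximum is attained outside the zero set of some nonzero polynomial. Since $\F$ is infinite, a single $\hat g$ attains all these maxima. Therefore $h(J)=r(J)-|J|$ is submodular.

Multiplying $g_i$ on the right by a permutation matrix permutes the pairs in block $i$. Hence $h$ is invariant under permutations within the blocks, and its largest minimizer $J_*$ is a union of blocks. The vectors $p_j,q_j$ with $j\in J_*$ then form a basis of $\G_\Lambda$ for some reciprocal-closed $\Lambda$. By \eqref{eq:hall},
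\[
\min_Jh(J)=h(J_*)=\dim\pi(\G_\Lambda)-\tfrac12\dim\G_\Lambda\ge0 .
\]
Rado's theorem, applied to the sets $\{\pi p_j,\pi q_j\}$ for $g=\hat g$, selects one vector from each pair so that the projections are independent. The selected vectors span a neutral graph with a basis over $\F$.
\end{proof}

Condition \eqref{eq:hall} detects obstructions that the rank of $\beta(z)$ does not. In Lemma~\ref{lem:model}, take $n=3$,
\[
W=\diag\bigl(\tfrac12,\tfrac13,\tfrac14\bigr),\qquad \Pi=\begin{bmatrix}e_1&e_1&e_2&e_1&e_1&e_3\end{bmatrix}.
\]
The eigenvalues are simple, and the columns of $\Pi$ are the projections of the eigenvectors. None of them is zero, so $\rank\beta(z)=3$ for all $z\in\Ch$, by \eqref{eq:pbh}. For $\Lambda=\{-\frac12,-2,-\frac13,-3\}$, however, $\dim\G_\Lambda=4$ and $\dim\pi(\G_\Lambda)=1$. The equation has no complex solution.

\section{Complexity of deciding solvability}\label{sec:comp}

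In this section the coefficients are rational, and time is measured in bit operations. Although \eqref{eq:hall} may involve exponentially many sets and irrational eigenvalues, it can be tested efficiently.

\begin{theorem}\label{thm:poly}
When $\varphi(z)$ is regular and diagonalizable, the existence of a complex solution of \eqref{eq:tnare} can be decided in polynomial time.
\end{theorem}

\begin{proof}
Choose $z_0\in\{2,\dots,2n+2\}$ with $\varphi(z_0)$ invertible, and form the rational matrix $T$ from the proof of Lemma~\ref{lem:basic}. The subspaces $\G_\Lambda$ in \eqref{eq:hall} are the sums of eigenspaces of $T$ over reciprocal-closed sets of its eigenvalues. The function
\[
h=2\dim\pi(\G_\Lambda)-\dim\G_\Lambda
\]
is submodular on the sets of reciprocal pairs of eigenvalues of $T$. It is invariant under the Galois group of the characteristic polynomial of $T$, and so is its largest minimizer. It is thus enough to minimize $h$ over Galois-invariant sets.

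To list their building blocks, factor the characteristic polynomial over $\mathbb Q$, in polynomial time \cite{lll}. Group each irreducible factor with the one that has the reciprocal roots. The sets in question are the unions of the root sets of these groups. For each such union, $\G_\Lambda=\ker f(T)$, where $f$ is the product of the corresponding factors, so $h$ can be evaluated in polynomial time. An integer-valued submodular function with this property can be minimized in polynomial time \cite{gls}. By Theorem~\ref{thm:hall}, a solution exists if and only if the minimum is nonnegative.
\end{proof}

The problem changes if we ask for real solutions, or drop diagonalizability.

\begin{theorem}\label{thm:hard}
The following problems are NP-hard, even for non-critical $\varphi(z)$.
\begin{enumerate}
\item Decide whether \eqref{eq:tnare} has a real solution, when all eigenvalues are simple.
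\item Decide whether \eqref{eq:tnare} has a complex solution, when all eigenvalues are rational and have algebraic multiplicity two. The same holds with ``real solution'' in place of ``complex solution''.
\end{enumerate}
\end{theorem}

\begin{proof}
Satisfiability is NP-complete for formulas with two or three variables in each clause and at most three occurrences of each variable \cite{tovey}. Repeatedly delete the clauses containing a variable that occurs with only one sign, and then negate variables where needed. We may thus assume that each of the variables $\xi_1,\dots,\xi_m$ has one positive occurrence and one or two negative occurrences. Add one or two dummy occurrences to each variable, so that it has four in all. Set $n=2m$ and $f(s)=(1,s,\dots,s^{n-1})^\top$.

We attach a vector to each occurrence, using distinct integer nodes from $\{1,\dots,4m\}$.
\begin{itemize}
\item A dummy gets its own node $s$ and the vector $f(s)$.
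\item A clause of length two gets a node $s$, and both occurrences get $f(s)$.
\item A clause of length three gets two nodes $s,s+1$, and its occurrences get $f(s)$, $f(s+1)$ and $f(s)+f(s+1)$.
\end{itemize}
At least $2m$ nodes are used, so the $4m$ vectors span $\R^n$.

We claim that the vectors of $n$ occurrences are independent if and only if these occurrences do not include a whole clause. The vectors of a whole clause are clearly dependent. Suppose that no whole clause is included. If two vectors come from one clause of length three, replace them by $f(s)$ and $f(s+1)$, which have the same span. Each vector is now of the form $f(s)$ or $f(s)+f(s+1)$, and different vectors use different nodes. Order them by their nodes. Their determinant expands into a sum of Vandermonde determinants with increasing nodes, and so it is positive. This proves the claim.

For the variable $\xi_i$, let $b_i$ be the vector of the positive occurrence. Let $a_i,a_i'$ be the vectors of the negative occurrences, with a dummy as $a_i'$ if there is only one. Let $d_i$ be the vector of the remaining dummy. Apply Lemma~\ref{lem:model} with
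\[
\Pi=\begin{bmatrix}a_1&a_1'&\cdots&a_m&a_m'&d_1&b_1&\cdots&d_m&b_m\end{bmatrix},\qquad
W=\bigoplus_{i=1}^m\frac{W_0}{i+1},
\]
where $W_0=\begin{bsmallmatrix}0&1\\-1&0\end{bsmallmatrix}$ for item~1 and $W_0=\begin{bsmallmatrix}1&1\\0&1\end{bsmallmatrix}$ for item~2. We obtain $R^{-1}$ by completing $\Pi$ with rows of the identity, so $\M$ is computed in polynomial time. The pencil has the stated spectral properties.

The blocks of $W$ have disjoint spectra, so every invariant subspace is a direct sum $\N=\N_1\oplus\dots\oplus\N_m$. In item~1 a real $\N_i$ is $0$ or $\C^2$. In item~2 the only further possibility, real or complex, is $\spn\{e_1\}$. The subspace $\N\oplus\N^\perp$ selects the following columns of $\Pi$:
\[
\begin{array}{c|ccc}
\N_i&\C^2&0&\spn\{e_1\}\\\hline
\text{columns}&a_i,\,a_i'&d_i,\,b_i&a_i,\,b_i
\end{array}
\]
By Lemma~\ref{lem:model} and the claim, a solution of the required kind exists if and only if some such selection includes no whole clause.

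Given such a selection, declare $\xi_i$ true exactly when $\N_i=\C^2$. Every false occurrence is selected, so every clause is satisfied. Conversely, given a satisfying assignment, take $\N_i=\C^2$ when $\xi_i$ is true and $\N_i=0$ otherwise. Only false occurrences and dummies are selected, so no whole clause is included, and we obtain a real solution.
\end{proof}

\section{Conclusions}\label{sec:con}

For definite $B+B^\top$, real solvability of the $\top$-NARE is decided by an inertia condition, with no assumption on the pencil. The criterion persists for almost definite $B$ under the controllability assumptions of Theorem~\ref{thm:main}. The almost definite matrices are also exactly those for which the necessary condition of \cite{imp} is always sufficient for real subspaces. For general $B$ and a regular diagonalizable pencil, complex solvability is decided by the inequalities \eqref{eq:hall}. Theorem~\ref{thm:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion covers all $\top$-NAREs. We leave open the characterization of real solvability for almost definite $B$ when the uncontrollable modes are not reciprocal-free, or when the pencil is singular and such modes are present.

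\end{document}
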